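\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle_H}
\newcommand{\eps}{\varepsilon}

\title{An energy proof of Anderson acceleration\\
for pseudo-symmetric coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic, Anderson extrapolation accelerates coordinate descent when each
forward sweep is followed by a backward one. Bertrand and Massias proved this
by reduction to Chebyshev's approximation problem. We give a short,
self-contained proof of the same offline and online bounds, with the same
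constants. It uses no approximation theory and no matrix square root: the rate
comes from a one-line identity for a quadratic energy. We also show that the
bounds, which concern the point of minimal residual, can fail for the shifted
point used in practice, and we prove a substitute for that point.
\end{abstract}

\section{Introduction}

Anderson extrapolation \citep{Anderson65} replaces the iterates of a fixed
point method by their affine combination of least residual. For linear
iterations it is essentially GMRES \citep{SaadSchultz86,WalkerNi11}, and its
rate is accelerated when the iteration matrix is symmetric
\citep{GolubVarga61,Scieur16}. Less is known without symmetry
\citep{Bollapragada18}, which is the situation of coordinate descent.

\citet[Sec.~2.4]{BM21} recovered an accelerated rate by sweeping through the
coordinates in both directions. Their proof is the classical one for minimal
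residual methods, and we know of no simpler one in the literature. It bounds the
residual by the norm of a polynomial in the iteration matrix, and symmetrizes
that matrix with the square root of the Hessian. It then imports the solution of
Chebyshev's problem on an interval containing the spectrum
\citep[Prop.~B.2]{Barre20}. The rate itself comes from this imported result.

For the conjugate gradient method, \citet{KarimiVavasis16} and
\citet{DiakonikolasOrecchia19} replaced Chebyshev polynomials by potential
functions, at the price of a weaker rate. For a small inverse condition number
$q$, their bounds on the objective gap shrink by about $1-\sqrt q$ per step,
against $1-4\sqrt q$ for Chebyshev's.

The contributions of this note are the following:
\begin{itemize}
\item We prove the result of Bertrand and Massias by a potential argument that
  loses nothing (Proposition~\ref{prop:main}). The potential is multiplied by
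  the same constant at every step.
\item The proof includes the claim that the spectral radius is below $1$, which
  they state without proof.
\item Their paper uses two conventions for the extrapolated point. The bounds
  hold for the one used in their proof. For the other we give a counterexample
  (Section~\ref{sec:example}) and a corrected bound
  (Proposition~\ref{prop:shift}).
\end{itemize}

\paragraph{Notation}
We write $e_1,\dots,e_p$ for the canonical basis of $\R^p$, $\norm{\cdot}$ for
the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $\kappa(\cdot)$
for the condition number. For $A$ symmetric positive definite,
$\langle x,y\rangle_A=x^\top Ay$ and $\norm{x}_A^2=\langle x,x\rangle_A$.
By convention $0^0=1$.

\section{Anderson extrapolation}

\subsection{Background}

Let $x^{(k+1)}-x^*=T(x^{(k)}-x^*)$ be a linear iteration with $\rho(T)<1$. The
\emph{residual} of a point $x$ is $(T-\Id)(x-x^*)$. Its Euclidean norm is
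$\norm{x-x^*}_B$, where $B=(T-\Id)^\top(T-\Id)$.

Set $U=[x^{(1)}-x^{(0)},\dots,x^{(k)}-x^{(k-1)}]$. \emph{Offline} extrapolation
returns
\begin{equation}\label{eq:anderson}
  x^{(k)}_{\text{e-off}}=\sum_{i=1}^k c_i\,x^{(i-1)},
  \qquad\text{where $c$ minimizes $\norm{Uc}$ subject to }\sum_{i=1}^k c_i=1 .
\end{equation}
Any minimizer may be taken, so $U^\top U$ need not be invertible. \emph{Online}
extrapolation applies \eqref{eq:anderson} after $K$ iterations, restarts from
the result, and repeats. For $k$ a multiple of $K$, $x^{(k)}_{\text{e-on}}$ is
the point reached after $k/K$ such cycles.

\subsection{Linear iterations of the double sweep}

Let $H\in\R^{p\times p}$ be symmetric positive definite, and let $x^*=-H^{-1}b$
be the minimizer of $\frac12x^\top Hx+b^\top x$. The coordinate update
$x_j\leftarrow x_j-(Hx+b)_j/H_{jj}$ multiplies the error $x-x^*$ by
\begin{equation}
  P_j=\Id-\frac{e_je_j^\top H}{H_{jj}} .
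\end{equation}
One iteration of \emph{pseudo-symmetric} coordinate descent, also known as
symmetric Gauss--Seidel, updates the coordinates $1,\dots,p$ and then
$p,\dots,1$. Its iteration matrix is
\begin{equation}\label{eq:T}
  T=P_1\cdots P_p\,P_p\cdots P_1 .
\end{equation}
The statement below also mentions $S=H^{1/2}TH^{-1/2}$, which plays no role in
our estimates.

\subsection{Accelerated rates}

\begin{proposition}[{\citealt[Sec.~2.4]{BM21}}]\label{prop:main}
For $T$ as in \eqref{eq:T}, we have $\rho:=\rho(T)=\rho(S)<1$, so that
$x^{(k)}\to x^*$. Define
\begin{equation}\label{eq:zeta}
  \zeta=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}},
  \qquad
  \eps_k=\frac{2\zeta^{k-1}}{1+\zeta^{2(k-1)}} .
\end{equation}
Then for every $k\ge1$,
\begin{equation}\label{eq:off}
  \norm{x^{(k)}_{\textup{e-off}}-x^*}_B
  \le\sqrt{\kappa(H)}\,\eps_k\,\norm{x^{(0)}-x^*}_B ,
\end{equation}
and for every multiple $k$ of $K\ge1$,
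\begin{equation}\label{eq:on}
  \norm{x^{(k)}_{\textup{e-on}}-x^*}_B
  \le\big(\sqrt{\kappa(H)}\,\eps_K\big)^{k/K}\norm{x^{(0)}-x^*}_B .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:main}. It feeds the initial residual to a
recurrence with constant coefficients. An energy is multiplied by $\zeta^2$ at
each step, which gives the numerator of $\eps_k$, and a geometric sum gives the
denominator. The only spectral fact needed is that a self-adjoint map has real
eigenvalues and norm equal to its spectral radius.

\paragraph{Origin of the ingredients}
As in \citet{BM21}, we compare $c$ with one admissible vector of weights, and
pay $\sqrt{\kappa(H)}$ for a change of geometry. Viewing coordinate updates as
orthogonal projections is standard \citep{XuZikatanov02}, and accelerating
double sweeps goes back at least to \citet{Sheldon55}. Our recurrence is the
heavy ball, or second order Richardson, method \citep{Polyak64}, whose link with
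Chebyshev iteration was studied by \citet{GolubVarga61}. The energy is a
rescaled form of the classical one for the leapfrog scheme, in the tradition of
\citet{CFL28}. In scalar form, its conservation is the Pell identity between
Chebyshev polynomials of the two kinds \citep{MasonHandscomb02}, and the weights
we obtain are in fact Chebyshev's. What we contribute is the arrangement of
these ideas into a direct verification, which uses none of the cited results.

\subsection{The shifted extrapolation}

Formula \eqref{eq:anderson} is the definition given in \citet[Sec.~2.1]{BM21}
and used in their proof, and their online bound is obtained by iterating the
offline one. Their Algorithms~1 and~2, however, use the \emph{shifted} point
$\tilde x=\sum_{i=1}^kc_ix^{(i)}$, with the same weights. This amounts to one
more iteration after extrapolating \citep{WalkerNi11}. The extra iteration
can enlarge the Euclidean residual, and Section~\ref{sec:example} shows that
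\eqref{eq:off} and \eqref{eq:on} are then false. The following bounds hold
instead.

\begin{proposition}[Shifted point]\label{prop:shift}
In the setting of Proposition~\ref{prop:main}, the shifted versions of offline
and online extrapolation satisfy
\begin{align}
  \norm{\tilde x^{(k)}_{\textup{e-off}}-x^*}_B
  &\le\rho\,\kappa(H)\,\eps_k\,\norm{x^{(0)}-x^*}_B ,\\
  \norm{\tilde x^{(k)}_{\textup{e-on}}-x^*}_B
  &\le\sqrt{\kappa(H)}\,\big(\rho\sqrt{\kappa(H)}\,\eps_K\big)^{k/K}
  \norm{x^{(0)}-x^*}_B .
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:shift}. In particular, the shifted online
method does satisfy \eqref{eq:on} once $\rho^{k/K}\sqrt{\kappa(H)}\le1$.

\section{Counterexample for the shifted point}\label{sec:example}

This section is not needed for either proof. Take $p=k=K=3$, $b=0$, and the
following $H$, for which \eqref{eq:T} gives the displayed $T$:
\[
  H=\begin{pmatrix}2&-100&0\\-100&20000&-100\\0&-100&2\end{pmatrix},
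  \qquad
  T=\begin{pmatrix}0&125/8&1/16\\0&5/16&1/800\\0&25/2&1/4\end{pmatrix}.
\]
Start from $x^{(0)}=(T-\Id)^{-1}e_2$, so that $\norm{x^{(0)}-x^*}_B=1$.

\paragraph{Value of the bound.}
The eigenvalues of $T$ are $0$ and $(9\pm\sqrt{17})/32$. Hence $\rho<7/16$,
$\zeta<1/7$ and $\eps_3<2/49$. Moreover $H=DH_0D$, with
$D=\operatorname{diag}(1,100,1)$ and $H_0=\operatorname{tridiag}(-1,2,-1)$. The
eigenvalues of $H_0$ are $2$ and $2\pm\sqrt2$, so
$\kappa(H)\le10^4\kappa(H_0)<6\cdot10^4<245^2$. The right-hand sides of
\eqref{eq:off} and \eqref{eq:on} are therefore below $245\cdot2/49=10$.

\paragraph{Value of the residual.}
The columns of $U$ are
\[
  e_2,\qquad
  Te_2=\big(\tfrac{125}{8},\tfrac{5}{16},\tfrac{25}{2}\big)^\top,\qquad
  T^2e_2=\big(\tfrac{725}{128},\tfrac{29}{256},\tfrac{225}{32}\big)^\top .
\]
They are linearly independent and lie in the plane $\nu^\top z=1$, where
$\nu=(-\frac4{25},1,\frac{51}{200})^\top$. This plane is thus their affine hull,
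and $Uc=\nu/\norm{\nu}^2$, with $\norm{\nu}^2<1.1$. The residual of the shifted
point is $TUc$, whose first coordinate exceeds $(125/8)/1.1>14$. Hence
$\norm{\tilde x-x^*}_B>14$, and both bounds fail for $\tilde x$.

\paragraph{Role of the condition number.}
The unshifted residual has norm $1/\norm{\nu}>0.95>\eps_3$. So the factor
$\sqrt{\kappa(H)}$, which Bertrand and Massias suspected of being an artefact,
cannot simply be deleted from Proposition~\ref{prop:main}.

\paragraph{Conclusion}
The accelerated rate of extrapolated pseudo-symmetric coordinate descent, with
its exact constant, follows from self-adjointness for the inner product of $H$
and from one energy identity. That identity needs the backward sweep, so the
argument does not cover plain cyclic coordinate descent.

\appendix

\section{Proofs of Propositions~\ref{prop:main} and~\ref{prop:shift}}

Let $\mu$ and $L$ be the extreme eigenvalues of $H$, so that $\kappa(H)=L/\mu$
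and $\sqrt\mu\,\norm{x}\le\norm{x}_H\le\sqrt L\,\norm{x}$.

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{lemma}\label{lem:energy}
Let $T$ be self-adjoint for $\ip{\cdot}{\cdot}$, with eigenvalues in $[0,\rho]$
and $\rho<1$. Let $\zeta$ and $\eps_k$ be as in \eqref{eq:zeta}. For all
$u\in\R^p$ and $k\ge1$, some affine combination $z$ of $u,Tu,\dots,T^{k-1}u$
satisfies $\norm{z}_H\le\eps_k\norm{u}_H$.
\end{lemma}

\begin{proof}
Let $M=\frac12(1+\zeta)^2\,T-\zeta\,\Id$. Since $(1+\zeta)^2\rho=4\zeta$, this
self-adjoint map has its eigenvalues in $[-\zeta,\zeta]$, so
$\norm{Mv}_H\le\zeta\norm{v}_H$ for all $v$. Define
\[
  v_0=0,\qquad v_1=u,\qquad v_{j+1}=2Mv_j-\zeta^2v_{j-1},
  \qquad w=v_k-Mv_{k-1},
\]
and the energy
$E_j=\norm{v_j}_H^2-2\ip{v_j}{Mv_{j-1}}+\zeta^2\norm{v_{j-1}}_H^2$.
Using the recurrence twice, and self-adjointness in the last step,
\[
  E_{j+1}
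  =\ip{v_{j+1}}{v_{j+1}-2Mv_j}+\zeta^2\norm{v_j}_H^2
  =\zeta^2\big(\norm{v_j}_H^2-\ip{v_{j+1}}{v_{j-1}}\big)
  =\zeta^2E_j .
\]
Expanding $\norm{w}_H^2$ and using
$\norm{Mv_{k-1}}_H\le\zeta\norm{v_{k-1}}_H$, we get
\[
  \norm{w}_H^2\le E_k=\zeta^{2(k-1)}\norm{u}_H^2 .
\]

The recurrence writes $w$ as a linear combination of $u,\dots,T^{k-1}u$. To find
the sum $\sigma$ of its coefficients, replace $T$ and $u$ by the number $1$.
Then $2M$ becomes $1+\zeta^2$, and the $v_j$ become numbers $m_j$ with $m_0=0$,
$m_1=1$ and $m_{j+1}-m_j=\zeta^2(m_j-m_{j-1})$. Hence
$m_j=\sum_{i=0}^{j-1}\zeta^{2i}$, and
\[
  2\sigma=(m_k-\zeta^2m_{k-1})+(m_k-m_{k-1})=1+\zeta^{2(k-1)} .
\]
Take $z=w/\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Spectrum.}
For $\ip{\cdot}{\cdot}$, the map
$P_j\colon x\mapsto x-\ip{e_j}{x}\,e_j/\norm{e_j}_H^2$ is the orthogonal
projection onto $e_j^\perp$. So $F=P_p\cdots P_1$ has adjoint
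$F^*=P_1\cdots P_p$, and $T=F^*F$ is self-adjoint. A vector $x\ne0$ is not
orthogonal to every $e_j$. The first projection that moves it shortens it
strictly, and the later ones cannot lengthen it. Thus
\[
  0\le\ip{x}{Tx}=\norm{Fx}_H^2<\norm{x}_H^2 ,
\]
and the eigenvalues of $T$, which are those of the similar matrix $S$, lie in
$[0,1)$.

\emph{Rates.}
Let $u$ be the residual of $x^{(0)}$. The residual of $x^{(i-1)}$ is
$x^{(i)}-x^{(i-1)}=T^{i-1}u$, the $i$-th column of $U$. As the residual is an
affine function of the point, that of $x^{(k)}_{\text{e-off}}$ is $Uc$. With $z$
from Lemma~\ref{lem:energy}, minimality of $c$ gives
\[
  \norm{x^{(k)}_{\text{e-off}}-x^*}_B=\norm{Uc}\le\norm{z}
  \le\frac{\eps_k}{\sqrt\mu}\norm{u}_H
  \le\sqrt{\kappa(H)}\,\eps_k\norm{u} .
\]
Since $\norm{u}=\norm{x^{(0)}-x^*}_B$, this is \eqref{eq:off}. Applying it to
each of the $k/K$ cycles gives \eqref{eq:on}.
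\end{proof}

\subsection{Proof of Proposition~\ref{prop:shift}}\label{app:shift}

\begin{proof}
Consider one cycle of length $K$, with $u$, $Uc$ and $z$ as above. The residual
of the shifted point is $\sum_{i=1}^Kc_iT^iu=TUc$, and
\[
  \norm{TUc}_H\le\rho\norm{Uc}_H\le\rho\sqrt L\,\norm{Uc}
  \le\rho\sqrt L\,\norm{z}\le\rho\sqrt{\kappa(H)}\,\eps_K\norm{u}_H .
\]
Iterate this over $k/K$ cycles, then return to the Euclidean norm at both ends,
which costs one factor $\sqrt{\kappa(H)}$. This is the online bound. The offline
bound is its case $K=k$.
\end{proof}

\end{document}
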